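\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{Assump}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Cl}{\mathscr{C}}
\newcommand{\Ups}{\Upsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\Large\bf Backward quantum stochastic differential equations in fermion fields: the comparison theorem}
\author{Claude}
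\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\quad
We determine all Lipschitz drivers for which a self-adjoint backward quantum stochastic differential equation in $L^p(\Cl)$, $1<p\le2$, driven by fermion Brownian motion, satisfies the comparison theorem for every terminal time. Such a driver is the sum of a linear term in the martingale integrand, a completely positive term in the state that is determined by the linear one, and a quasi-monotone function of the state. Its best Lipschitz constants in the integrand and in the state obey the sharp inequality $L_Y^2\le4L_y$. We also prove that the trace-preserving conditional expectations form the only filtration-consistent nonlinear expectation on the bounded observables that is continuous along bounded monotone sequences. For this we show that an order-preserving retraction of the self-adjoint part of a von Neumann algebra onto that of a unital von Neumann subalgebra with no abelian summand must be linear.

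\section{Introduction}\label{Intro}

Let $\Lambda(\mathscr H)$ be the anti-symmetric Fock space over $\mathscr H=L^2(\mathbb R^+)$, with vacuum $\Omega$ and creation and annihilation operators $C(v)$, $A(v)$. For real $v\in\mathscr H$ the fields $\Psi(v)=C(v)+A(v)$ are bounded and self-adjoint, and
\[
\Psi(v)\Psi(v')+\Psi(v')\Psi(v)=2\langle v,v'\rangle .
\]
They generate a von Neumann algebra $\Cl$ on which $m=\langle\Omega,\cdot\,\Omega\rangle$ is a faithful normal tracial state. We write $L^p(\Cl)$ for the associated noncommutative $L^p$-spaces. The fields with $v$ supported in $[0,t]$ generate a subalgebra $\Cl_t$, and $\E_t$ denotes the $m$-preserving conditional expectation onto it. The grading $\Ups$ is the automorphism with $\Ups\Psi(v)=-\Psi(v)$, and the fermion Brownian motion is $W(t)=\Psi(\chi_{[0,t]})$.

Stochastic integration with respect to $W$ is due to Barnett, Streater and Wilde \cite{BSW}, and its $L^p$ theory to Pisier and Xu \cite{PX}. In their work on the maximum principle, Wang and Wang \cite{WW} proved existence and uniqueness in $L^p(\Cl)$, $1<p\le2$, for the backward quantum stochastic differential equation (BQSDE)
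\begin{equation}\label{BQSDE}
y(t)=\xi+\int_t^\tau g(s,y(s),Y(s))\,ds-\int_t^\tau Y(s)\,dW(s),\qquad t\in[0,\tau],
\end{equation}
with an arbitrary Lipschitz driver $g$. Related backward equations are studied in \cite{WW2,WWZ} and, for free Brownian motion, in \cite{SW}. When $\xi$ and the values of $g$ are self-adjoint, so is $y(t)$, and solutions can be compared in the operator order. We consider the following question, which we have not found in the literature.

\medskip\noindent
\textbf{Problem (C).} For which drivers $g$ does $\xi\le\xi'$ imply $y(t)\le y'(t)$, for all $t\le\tau\le T$?
\medskip

For real-valued equations driven by classical Brownian motion, every Lipschitz driver has this property \cite{EPQ}. This fact underlies recursive utility and Peng's $g$-expectations \cite{Peng}. Coquet, Hu, M\'emin and Peng \cite{CHMP} showed that $g$-expectations exhaust a large class of filtration-consistent nonlinear expectations. For vector- and matrix-valued equations, Hu and Peng \cite{HP} deduced a necessary and sufficient condition from the viability theorem of \cite{BQR}. It is an inequality involving the Hessian of the squared distance to the cone. For the coordinatewise order it can be made explicit \cite{HP,Xu}, and it allows each component of the driver to be an arbitrary Lipschitz function of the corresponding row of the integrand. On the quantum side, structure theorems are known for \emph{linear} evolutions: norm-continuous positive and completely positive semigroups \cite{EH,Lin}, and completely positive flows driven by boson noise \cite{Bel,LP}.

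In fermion fields even the driver $g=\frac12(Y+Y^*)$, which classically describes a Girsanov transformation, violates comparison. Indeed $\xi=\sqrt\tau-W(\tau)$ is positive because $W(\tau)^2=\tau$, while $Y=-1$ and $y(0)=\sqrt\tau-\tau<0$ for $\tau>1$.

We solve Problem (C) under the Lipschitz hypothesis of \cite{WW}, for $1<p\le2$. No linearity, differentiability or complete positivity is assumed. By Theorem \ref{main}, comparison holds if and only if, for almost every $t$,
\begin{equation}\label{form}
g(t,y,Y)=Yb(t)+b(t)^*Y^*+b(t)^*\Ups(y)b(t)+q(t,y),
\end{equation}
where $b(t)\in\Cl_t$ is a bounded operator and $q(t,\cdot)$ is quasi-monotone, which is the condition for comparison in ordinary differential equations. Thus nonlinear dependence on $Y$ is impossible, and linear dependence requires the completely positive term $b^*\Ups(y)b$. This term cannot be cancelled by $q$. In fact, whenever comparison holds, the best Lipschitz constants of $g(t,\cdot,\cdot)$ satisfy
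\[
L_Y(t)^2\le4L_y(t)\qquad\text{for a.e. }t,
\]
and the constant $4$ is optimal (Corollary \ref{sharp}).

In particular, the only Lipschitz driver with comparison and with Peng's normalization $g(t,y,0)=0$ is $g=0$. Theorem \ref{unique} shows that this rigidity does not depend on having a driver. The family $(\E_t)$ is the only monotone, filtration-consistent family of retractions of the bounded observables that is continuous along bounded monotone sequences.

The proofs rest on the following ideas.
\begin{itemize}
\item We test comparison on the positive operators $(1+\Delta c)^*h(1+\Delta c)$, where $\Delta$ is a small increment of $W$. The driver is recovered from short-time solutions as in the classical converse comparison theorem \cite{BCHMP}. This yields a locality property of $g$ in $Y$.
\item Locality with respect to noncommuting projections forces the third differences of $g$ in $Y$ to vanish, much as in Liouville's theorem on conformal maps. The linear part is then found by polarization and by the usual averaging argument for derivations. This is a graded analogue of Connes' description of the derivations of a natural cone \cite{Con}.
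\item The algebra $\Cl_t$ contains odd unitaries that asymptotically commute with every element. They give the sharp bound on $b$.
\item An order-preserving retraction onto the self-adjoint part of a von Neumann subalgebra without abelian summand is linear (Theorem \ref{retraction}). This is a nonlinear companion of Tomiyama's theorem \cite{Tom}. Automatic affinity is known for order \emph{isomorphisms}, by work of Moln\'ar \cite{Mol} and Mori \cite{Mori}, whereas general monotone maps are far from linear \cite{NW}.
\end{itemize}

Section \ref{Pre} collects the facts on fermion fields that we need. Section \ref{Comp} solves Problem (C), and Section \ref{Nonlin} treats nonlinear expectations.

\section{Preliminaries}\label{Pre}

We fix $T>0$ and $p\in(1,2]$, with conjugate exponent $p'$. (The letters $p$ and $p'$ are interchanged in \cite{WW}.) Constants $\cC$ may change from line to line, and $e^\perp=1-e$ for a projection $e$.

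For $t>0$, a real orthonormal basis $(v_j)_{j\ge1}$ of $L^2(0,t)$ gives anticommuting self-adjoint unitaries $\gamma_j=\Psi(v_j)$, which we call \emph{generators} of the $\mathrm{II}_1$ factor $\Cl_t$. The ordered monomials $\gamma_I$, for finite $I\subset\mathbb N$, form an orthonormal basis of $L^2(\Cl_t)$ and span a strongly dense $*$-algebra $\mathscr A$. Moreover,
\begin{equation}\label{commute}
\text{every }\gamma_I\text{ commutes with some }\gamma_j .
\end{equation}
Indeed, take $j\notin I$ if $|I|$ is even and $j\in I$ if $|I|$ is odd. An increment $\Delta=W(t+\eps)-W(t)$ satisfies
\begin{equation}\label{incr}
\Delta^2=\eps,\qquad \Delta a=\Ups(a)\Delta\quad(a\in L^1(\Cl_t)).
\end{equation}
Hence $(\int Y\,dW)^*=\int\Ups(Y^*)\,dW$. The real spaces appropriate to self-adjoint solutions are therefore
\[
\cS_t=\{y\in L^p(\Cl_t):y^*=y\},\qquad \cT_t=\{Y\in L^p(\Cl_t):Y^*=\Ups Y\}.
\]
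The space $\mathcal H^p(0,T)$ is the completion of the bounded simple adapted processes in a norm equivalent to $\|\int_0^TY\,dW\|_p$.

\begin{lem}\label{ineq}
Let $2\le r<\infty$ and $s<t$. For $Y\in\mathcal H^p(0,T)$, adapted $Z\in L^2(0,T;L^r(\Cl))$ and $x\in L^r(\Cl)$,
\begin{gather}
\int_s^t\|Y\|_p^2\,d\sigma\le\cC\Big\|\int_s^tY\,dW\Big\|_p^2,\qquad
\Big\|\int_s^tZ\,dW\Big\|_r^2\le\cC\int_s^t\|Z\|_r^2\,d\sigma,\label{BG}\\
\|x\|_r^2\le\|\E_sx\|_r^2+(r-1)\|x-\E_sx\|_r^2 .\label{RX}
\end{gather}
\end{lem}

For \eqref{BG} see \cite{PX} and \cite[Lemma 2.1]{WW}. Inequality \eqref{RX} is due to Ricard and Xu \cite{RX}. We also need the fermion It\^o formula (cf.\ \cite{AH}) in the following form.

\begin{lem}\label{Ito}
For $i=1,2$ let $dx_i=\alpha_i\,ds+\beta_i\,dW$ on $[t,\tau]$, where $x_i(t)\in L^{r_i}(\Cl_t)$ and the processes $\alpha_i\in L^1(t,\tau;L^{r_i}(\Cl))$, $\beta_i\in L^2(t,\tau;L^{r_i}(\Cl))$ are adapted. Put $\alpha=\alpha_1x_2+x_1\alpha_2+\beta_1\Ups(\beta_2)$.
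\begin{itemize}
\item[\rm(a)] If $r_1=r_2=2p'$, then $d(x_1x_2)=\alpha\,ds+\{\beta_1\Ups(x_2)+x_1\beta_2\}\,dW$ in $L^{p'}(\Cl)$.
\item[\rm(b)] If $r_1=p'$, $r_2=p$ and $\beta_2\in\mathcal H^p(t,\tau)$, then $m(x_1x_2)$ is absolutely continuous with derivative $m(\alpha)$.
\end{itemize}
\end{lem}

\begin{proof}
First let the initial values be bounded and the coefficients bounded and simple. On an interval $[s,s+\eps]$ where the coefficients are constant, \eqref{incr} shows that the increment of $x_1x_2$ is
\[
\alpha(s)\eps+\{\beta_1\Ups(x_2)+x_1\beta_2\}(s)\,(W(s+\eps)-W(s))+O(\eps^{3/2})
\]
in operator norm. Summing over partitions whose mesh tends to zero gives both formulas. The general case follows by density, \eqref{BG} and H\"older's inequality.
\end{proof}

For positive $h\in L^p(\Cl)$ and $k\in L^{p'}(\Cl)$, the equality $m(kh)=0$ is equivalent to $kh=hk=0$.

\begin{defn}\cite{Vol}
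A map $q:\cS_t\to\cS_t$ is \emph{quasi-monotone} if
\[
m\big(k\{q(y+h)-q(y)\}\big)\ge0
\]
for all $y\in\cS_t$ and all positive $h\in L^p(\Cl_t)$, $k\in L^{p'}(\Cl_t)$ with $m(kh)=0$.
\end{defn}

For example, the sum of an order-preserving map and a map $y\mapsto a^*y+ya$ with $a\in\Cl_t$ is quasi-monotone. For $x\in\cS_t$ put
\begin{equation}\label{nu}
\nu(x)=\|x^-\|_p=\max\{-m(kx):k\in L^{p'}(\Cl_t),\ k\ge0,\ \|k\|_{p'}\le1\}.
\end{equation}
The functional $\nu$ is subadditive and nonincreasing, and $\nu(x)\le\|x\|_p$.

\begin{lem}\label{tangent}
If $q:\cS_t\to\cS_t$ is quasi-monotone, $y,h\in\cS_t$ and $h\ge0$, then $\nu(nh+q(y+h)-q(y))\downarrow0$ as $n\to\infty$.
\end{lem}

\begin{proof}
Put $w=q(y+h)-q(y)$, and let $k_n$ attain the maximum in \eqref{nu} for $nh+w$. Then $m(k_nh)\le\|w\|_p/n$ and $\nu(nh+w)\le-m(k_nw)$. A weak cluster point $k\ge0$ of $(k_n)$ has $m(kh)=0$. So the nonincreasing sequence $\nu(nh+w)$ has limit at most $-m(kw)\le0$.
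\end{proof}

\section{The Comparison Theorem}\label{Comp}

We work under the self-adjoint version of the hypothesis of \cite[Section 4]{WW}.

\begin{Assump}\label{Ass}
The maps $g(t,\cdot,\cdot):\cS_t\times\cT_t\to\cS_t$, $t\in[0,T]$, satisfy the following.
\begin{description}
\item[(A1)] For $s\in[0,T)$ and $(y,Y)\in\cS_s\times\cT_s$, the function $g(\cdot,y,Y)$ belongs to $L^1(s,T;L^p(\Cl))$.
\item[(A2)] There are nonnegative $g_1\in L^1(0,T)$ and $g_2\in L^2(0,T)$ such that
\[
\|g(t,y,Y)-g(t,y',Y')\|_p\le g_1(t)\|y-y'\|_p+g_2(t)\|Y-Y'\|_p .
\]
\end{description}
\end{Assump}

By \cite[Theorem 4.1]{WW}, equation \eqref{BQSDE} with an adapted driver on $L^p(\Cl_t)\times L^p(\Cl_t)$ that satisfies these integrability and Lipschitz conditions has a unique solution, with $y$ continuous and adapted and $Y\in\mathcal H^p(0,\tau)$. Apply this to $\xi\in\cS_\tau$ and the driver $g(t,\frac12(y+y^*),\frac12(Y+\Ups Y^*))$. Then $y(t)=\E_t(\xi+\int_t^\tau g\,ds)$ is self-adjoint. Hence so is $\int Y\,dW$, and $Y(t)\in\cT_t$ a.e. Thus \eqref{BQSDE} has a unique solution with values in $\cS_t\times\cT_t$. We write $\cE^g_{t,\tau}(\xi)=y(t)$.

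\begin{defn}
The driver $g$ has the \emph{comparison property} if $\cE^g_{t,\tau}:\cS_\tau\to\cS_t$ is order-preserving for all $0\le t\le\tau\le T$.
\end{defn}

For $(y,Y)\in\cS_T\times\cT_T$, the function $s\mapsto g(s,\E_sy,\E_sY)$ is integrable, by Assumption \ref{Ass} and the continuity of $s\mapsto(\E_sy,\E_sY)$. Call $t\in(0,T)$ \emph{regular} if it is a Lebesgue point of $g_1$, of $g_2^2$ and of all these functions. By (A2) it is enough to consider a countable dense set of pairs $(y,Y)$, so almost every $t$ is regular.

\begin{lem}\label{expansion}
Let $t$ be regular, $y,a\in\cS_t$, $Y\in\cT_t$ and $\Delta=W(t+\eps)-W(t)$. Then, in $L^p(\Cl)$ as $\eps\downarrow0$,
\[
\cE^g_{t,t+\eps}(y+Y\Delta+\eps a)=y+\eps\{a+g(t,y,Y)\}+o(\eps).
\]
\end{lem}

\begin{proof}
Let $(y^\eps,Y^\eps)$ be the solution with this terminal value. On $[t,t+\eps]$ put
\[
u(s)=y^\eps(s)-y-Y(W(s)-W(t)),\quad U(s)=Y^\eps(s)-Y,\quad \varphi(s)=g(s,y^\eps(s),Y^\eps(s)).
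\]
Then
\[
u(s)=\eps a+\int_s^{t+\eps}\varphi\,d\sigma-\int_s^{t+\eps}U\,dW=\eps a+\E_s\int_s^{t+\eps}\varphi\,d\sigma .
\]
Let $R=\int_t^{t+\eps}\|\varphi(s)-g(s,y,Y)\|_p\,ds$. By \eqref{BG} and the regularity of $t$,
\[
\sup_s\|u(s)\|_p+\Big(\int_t^{t+\eps}\|U\|_p^2\,ds\Big)^{1/2}\le\cC(\eps+R).
\]
The integrals of $g_1$ and $g_2^2$ over $[t,t+\eps]$ are $O(\eps)$. So (A2) and the Cauchy--Schwarz inequality give $R\le\cC\sqrt\eps\,(\eps+R)$, and $R=O(\eps^{3/2})$. It follows that $u(t)=\eps\{a+g(t,y,Y)\}+o(\eps)$.
\end{proof}

We call a map $G:\cT_t\to\cS_t$ \emph{local} if
\[
e\{G(Y+Z)-G(Y)\}e=0
\]
for all $Y,Z\in\cT_t$ and all projections $e\in\Cl_t$ with $eZ=0$.

\begin{lem}\label{test}
Suppose that $g$ has the comparison property and that $t$ is regular. Let $(y,Y)\in\cS_t\times\cT_t$ and $c\in\Cl_t$, and let $h\in L^p(\Cl_t)$, $k\in L^{p'}(\Cl_t)$ be positive with $m(kh)=0$. Then
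\begin{equation}\label{star}
m\Big(k\Big\{g\big(t,y+h,Y+c^*\Ups(h)+h\Ups(c)\big)-g(t,y,Y)+c^*\Ups(h)c\Big\}\Big)\ge0 .
\end{equation}
Moreover, $g(t,y,\cdot)$ is local.
\end{lem}

\begin{proof}
By \eqref{incr},
\[
0\le(1+\Delta c)^*h(1+\Delta c)=h+\{c^*\Ups(h)+h\Ups(c)\}\Delta+\eps\,c^*\Ups(h)c ,
\]
and the expression in braces belongs to $\cT_t$. Compare the terminal value $y+Y\Delta$ with its sum with this positive operator. Expand both solutions by Lemma \ref{expansion}, pair their difference with $k$, and divide by $\eps$. In the limit we obtain \eqref{star}.

Now let $Z\in\cT_t$ with $eZ=0$. Since $Z^*=\Ups Z$, we have $Z=e^\perp Z\Ups(e^\perp)$. Such a $Z$ is a limit of elements $e^\perp Z_n\Ups(e^\perp)\in\cT_t$ with $Z_n\in\cT_t$ bounded, so we may assume that $Z$ is bounded. For $\lambda>0$ take $h=\lambda e^\perp$ and $c=Z^*/(2\lambda)$. Then $c^*\Ups(h)+h\Ups(c)=Z$ and $ec^*=0$. Applying \eqref{star} to all positive $k=eke$ gives
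\[
e\{g(t,y+\lambda e^\perp,Y+Z)-g(t,y,Y)\}e\ge0 .
\]
Let $\lambda\downarrow0$. The opposite inequality follows on replacing $(Y,Z)$ by $(Y+Z,-Z)$.
\end{proof}

The main step is to determine the local maps.

\begin{prop}\label{local}
Let $t>0$, and let $G:\cT_t\to\cS_t$ be Lipschitz and local. Then there is a unique $b\in\Cl_t$ such that $G(Y)=G(0)+Yb+b^*Y^*$ for all $Y\in\cT_t$.
\end{prop}

\begin{proof}
Fix generators $(\gamma_j)$ of $\Cl_t$.

\textbf{Step 1.} \emph{The map $G$ is affine.} The even elements $i\gamma_j\gamma_5$, $1\le j\le4$, are anticommuting self-adjoint unitaries, so they generate a unital copy of $M_4(\mathbb C)$. Write $\Cl_t=M_4(\mathbb C)\otimes\mathscr R$, where $\mathscr R$ is its relative commutant. The grading acts only on the second factor. Since rank one projections span the Hermitian matrices, every element of $\cT_t$ is a finite sum of elements
\begin{equation}\label{rankone}
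uu^*\otimes z,\qquad u\in\mathbb C^4,\quad z\in L^p(\mathscr R),\quad z^*=\Ups z .
\end{equation}
Put $D_ZG=G(\cdot+Z)-G$. These difference operators commute. For $Z_i=u_iu_i^*\otimes z_i$ as in \eqref{rankone}, regard
\[
H=D_{Z_1}D_{Z_2}D_{Z_3}G(Y)
\]
as a $4\times4$ matrix over $L^p(\mathscr R)$. For each $i$ it is a signed sum of values of $D_{Z_i}G$. Locality with $e=vv^*\otimes1$ gives $v^*Hv=0$ for unit vectors $v\perp u_i$. By polarization, $v^*Hw=0$ for all $v,w\in u_i^\perp$.

Suppose that $u_1,u_2,u_3$ are linearly independent. Complete them to a basis, and let $v_1,\dots,v_4$ be the dual basis. Any two vectors $v_j,v_l$ lie in $u_i^\perp$ for some $i\in\{1,2,3\}\setminus\{j,l\}$. Hence $H=0$. By continuity this holds for all $u_1,u_2,u_3$.

Since $D_{Z+Z'}G=D_ZG+(D_{Z'}G)(\cdot+Z)$, all third differences of $G$ vanish. Thus $n\mapsto G(Y+nZ)$ is a polynomial of degree at most two on $\mathbb Z$. It grows at most linearly, so $D_Z^2G=0$. Being continuous, $\Gamma=G-G(0)$ is real-linear.

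\textbf{Step 2.} \emph{Polarization.} Extend $\Gamma$ to a bounded complex-linear operator on $L^p(\Cl_t)=\cT_t\oplus i\cT_t$. Locality gives $e\,\Gamma(e^\perp X\Ups(e^\perp))\,e=0$ for all $X\in L^p(\Cl_t)$ and all projections $e\in\Cl_t$. We claim that
\begin{equation}\label{twoproj}
e\,\Gamma\big(e^\perp X\Ups(f^\perp)\big)f=0
\end{equation}
whenever $e,f\in\Cl_t$ are unitarily equivalent projections.

If $a_1,a_2\in\Cl_t$ and $a_1a_2=0$, then locality for the right support of $a_1$ gives
\[
a_1\,\Gamma\big(a_2X\Ups(a_2^*)\big)\,a_1^*=0 .
\]
Write $f=u^*eu$ with $u=\exp(ia)$ and $a\in\Cl_t$ self-adjoint. The $L^p$-valued function
\[
F(z,w)=e\exp(-za)\;\Gamma\Big(\exp(za)e^\perp X\,\Ups\big(e^\perp\exp(wa)\big)\Big)\exp(-wa)\,e
\]
is entire on $\mathbb C^2$. Taking $a_1=e\exp(-za)$ and $a_2=\exp(za)e^\perp$ shows that $F(z,\bar z)=0$ for all $z$. So all Taylor coefficients of $F$ vanish, and $F(0,i)=0$. Since $e^\perp u=uf^\perp$ and $u^*e=fu^*$, this is \eqref{twoproj} with $X\Ups(u)$ in place of $X$. The claim follows.

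\textbf{Step 3.} \emph{Averaging.} For a bounded operator $\Theta$ on $L^p(\Cl_t)$ define
\[
(\mathsf A_i\Theta)(X)=\gamma_i\,\Theta(\gamma_iX),\qquad(\mathsf B_j\Theta)(X)=\Theta(X\Ups(\gamma_j))\,\gamma_j .
\]
These are mutually commuting isometric involutions, continuous in the weak operator topology. The projections $e_j^\pm=\frac12(1\pm\gamma_j)$ all have trace $\frac12$, so they are unitarily equivalent. By \eqref{twoproj},
\[
\big((1-\mathsf A_i)(1-\mathsf B_j)\Gamma\big)(X)=4\sum_{\kappa,\lambda\in\{+,-\}}e_i^{\kappa}\,\Gamma\big(e_i^{-\kappa}X\Ups(e_j^{-\lambda})\big)\,e_j^{\lambda}=0 .
\]
Hence $\Gamma_n=2^{-n}(1+\mathsf A_1)\cdots(1+\mathsf A_n)\Gamma$ satisfies $(1-\mathsf B_j)(\Gamma-\Gamma_n)=0$ for all $j$, and $\mathsf A_i\Gamma_n=\Gamma_n$ for $i\le n$.

As $L^p(\Cl_t)$ is reflexive, $(\Gamma_n)$ has a cluster point $\Gamma'$ in the weak operator topology. It is fixed by all $\mathsf A_i$, and $\Gamma''=\Gamma-\Gamma'$ is fixed by all $\mathsf B_j$. With $b'=\Gamma'(1)$ and $b''=\Gamma''(1)$ we obtain
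\[
\Gamma'(a)=ab',\qquad\Gamma''(a)=b''\Ups(a)
\]
for $a\in\mathscr A$, and then for $a\in\Cl_t$ by Kaplansky's density theorem. If $a$ is the spectral projection of $|b'^*|$ for $(\lambda,\infty)$, then $\lambda\|a\|_p\le\|ab'\|_p\le\|\Gamma'\|\|a\|_p$. So $b'$ is bounded, and likewise $b''$ is bounded.

For $Y\in\cT_t$ we now have $\Gamma(Y)=Yb'+b''Y^*$. This element is self-adjoint, so it equals its real part $Yb+b^*Y^*$, where $b=\frac12(b'+b''^*)$.

\textbf{Step 4.} \emph{Uniqueness.} For any such $b$, the complexification is $\Gamma(X)=Xb+b^*\Ups(X)$. Hence $\Gamma(1)+\gamma_j\Gamma(\gamma_j)=2b+b^*-\gamma_jb^*\gamma_j$, and
\begin{equation}\label{recover}
2\,m(\gamma_I^*b)=m\big(\gamma_I^*\{\Gamma(1)+\gamma_j\Gamma(\gamma_j)\}\big)\quad\text{if }\gamma_j\text{ commutes with }\gamma_I .
\end{equation}
By \eqref{commute}, this determines $b$.
\end{proof}

The next lemma shows that the completely positive term in \eqref{form} cannot be cancelled.

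\begin{lem}\label{bound}
Let $t>0$ and $b\in\Cl_t$, and let $q:\cS_t\to\cS_t$ be quasi-monotone. If $y\mapsto b^*\Ups(y)b+q(y)$ is $L$-Lipschitz on $\cS_t$, then $\|b\|_\infty^2\le L$.
\end{lem}

\begin{proof}
For positive $h,k\in\Cl_t$ with $kh=0$, quasi-monotonicity gives
\begin{equation}\label{orth}
m(kb^*\Ups(h)b)\le m\big(k\{b^*\Ups(h)b+q(h)-q(0)\}\big)\le L\|h\|_p\|k\|_{p'} .
\end{equation}
We remove the restriction $kh=0$. The element $w_n=i^n\gamma_1\cdots\gamma_{2n+1}$ is an odd self-adjoint unitary, so $e_n=\frac12(1+w_n)$ is a projection with $\Ups(e_n)=e_n^\perp$. Each $a\in\mathscr A$ commutes with $e_n$ and satisfies $m(ae_n)=\frac12m(a)$ for all large $n$.

Let $h_0,k_0\in\mathscr A$ be positive. For large $n$ put $h=h_0e_n$ and $k=k_0e_n^\perp$. Then $kh=0$ and $\|h\|_p\|k\|_{p'}=\frac12\|h_0\|_p\|k_0\|_{p'}$. Furthermore,
\[
m(kb^*\Ups(h)b)=m\big(k_0e_n^\perp b^*\Ups(h_0)e_n^\perp b\big)\longrightarrow\tfrac12\,m(k_0b^*\Ups(h_0)b).
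\]
Indeed, for $b\in\mathscr A$ there is equality for large $n$, and both sides are $L^2$-continuous in $b$, uniformly in $n$. So \eqref{orth} yields $m(k_0b^*\Ups(h_0)b)\le L\|h_0\|_p\|k_0\|_{p'}$.

By density and duality, $\|b^*hb\|_p\le L\|h\|_p$ for all positive $h\in L^p(\Cl_t)$. For $0<\lambda<\|b\|_\infty^2$, the spectral projection $h$ of $bb^*$ for $[\lambda,\infty)$ is nonzero, and $\|b^*hb\|_p=\|hbb^*h\|_p\ge\lambda\|h\|_p$. Hence $\lambda\le L$.
\end{proof}

We can now solve Problem (C).

\begin{thm}\label{main}
Let $p\in(1,2]$ and suppose that Assumption \ref{Ass} holds. The following are equivalent.
\begin{itemize}
\item[\rm(i)] The driver $g$ has the comparison property.
\item[\rm(ii)] For almost every $t$ there are $b(t)\in\Cl_t$ and a quasi-monotone map $q(t,\cdot):\cS_t\to\cS_t$ such that
\[
g(t,y,Y)=Yb(t)+b(t)^*Y^*+b(t)^*\Ups(y)b(t)+q(t,y),\qquad(y,Y)\in\cS_t\times\cT_t .
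\]
\end{itemize}
In this case $b(t)$ is unique and $\|b(t)\|_\infty^2\le g_1(t)$ for almost every $t$. Moreover, if $g'\ge g$ is any driver satisfying Assumption \ref{Ass}, then $\xi\le\xi'$ implies $\cE^g_{t,\tau}(\xi)\le\cE^{g'}_{t,\tau}(\xi')$.
\end{thm}

\begin{proof}
\textbf{Step 1.} \emph{{\rm(i)} implies {\rm(ii)}.} Let $t$ be regular. By Lemma \ref{test} and Proposition \ref{local},
\[
g(t,y,Y)=g(t,y,0)+Yb_y+b_y^*Y^*
\]
with $b_y\in\Cl_t$. By (A2), the linear parts belonging to $y$ and to $0$ differ by at most $2g_1(t)\|y\|_p$ on all of $\cT_t$. They therefore coincide, and $b=b_y$ does not depend on $y$.

Put $q(t,y)=g(t,y,0)-b^*\Ups(y)b$, and apply \eqref{star} with $Y=0$ and $c=-b$. For $Z=-b^*\Ups(h)-h\Ups(b)$ we have
\[
Zb+b^*Z^*=-2b^*\Ups(h)b-h\Ups(b)b-b^*\Ups(b^*)h .
\]
The last two terms vanish when paired with $k$, since $kh=hk=0$. So \eqref{star} becomes
\[
m\big(k\{g(t,y+h,0)-g(t,y,0)-b^*\Ups(h)b\}\big)\ge0 ,
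\]
which says that $q(t,\cdot)$ is quasi-monotone.

\textbf{Step 2.} \emph{Properties of $b$.} From now on assume (ii), and put $b=0$ on the exceptional null set. Uniqueness follows from \eqref{recover}, and Lemma \ref{bound} gives $\|b(t)\|_\infty^2\le g_1(t)$. In particular $q(t,\cdot)$ is $2g_1(t)$-Lipschitz.

Formula \eqref{recover} remains valid for generators of $\Cl_s$ with $0<s\le t$. Together with (A1), it shows that $t\mapsto\E_sb(t)\in L^2(\Cl)$ is measurable on $[s,T]$. Letting $s$ increase to $t$ along dyadic points, we see that $b$ is measurable. By Pettis' theorem, multiplication by $b$ on either side then preserves the measurability of $L^r(\Cl)$-valued functions for $1<r<\infty$.

\textbf{Step 3.} \emph{A positive adjoint process.} Fix $t<\tau$ and a positive $k\in\Cl_t$. By \eqref{BG} and $\|b\|_\infty^2\le g_1$, Picard iteration gives a continuous adapted solution in $L^{2p'}(\Cl)$ of
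\[
dX=\Ups(bX)\,dW\quad\text{on }[t,\tau],\qquad X(t)=k^{1/2}.
\]
Then $dX^*=X^*b^*\,dW$. By Lemma \ref{Ito}(a), the positive process $\rho=XX^*$ satisfies
\begin{equation}\label{rho}
d\rho=\Ups(b\rho b^*)\,ds+\{\Ups(b\rho)+\rho b^*\}\,dW,\qquad\rho(t)=k .
\end{equation}
Let $t\le s<s'\le\tau$ with $\beta=\int_s^{s'}g_1\le1$, and let $M=\max_{[s,s']}\|\rho\|_{p'}$. By \eqref{RX} and \eqref{BG},
\[
\|\rho(s')\|_{p'}\le\big(\|\rho(s)\|_{p'}^2+\cC\beta M^2\big)^{1/2}+\beta M .
\]
Hence $\|\rho(s')\|_{p'}^2\le\|\rho(s)\|_{p'}^2+2\cC_0\beta M^2$, where $\cC_0$ depends only on $p$. Summing over finer and finer partitions gives
\[
\|\rho(s)\|_{p'}^2\le\|k\|_{p'}^2+2\cC_0\int_t^sg_1\|\rho\|_{p'}^2\,d\sigma .
\]
By Gronwall's inequality,
\begin{equation}\label{growth}
\|\rho(s)\|_{p'}\le e^{K(s)-K(t)}\|k\|_{p'},\qquad K(s)=\cC_0\int_0^sg_1\,d\sigma .
\end{equation}
The next step needs the absence of a constant in front of the exponential.

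\textbf{Step 4.} \emph{Comparison.} Let $(y,Y)$ and $(y',Y')$ be the solutions for $(g,\xi)$ and $(g',\xi')$, where $g\le g'$ and $\xi\le\xi'$. The differences $z=y'-y$ and $Z=Y'-Y$ satisfy
\[
dz=-\{Zb+b^*Z^*+b^*\Ups(z)b+\delta\}\,ds+Z\,dW,\qquad z(\tau)\ge0,
\]
where $\delta$ is integrable and $\delta(s)\ge q(s,y+z)-q(s,y)$. Since $m$ is a $\Ups$-invariant trace and $\Ups Z=Z^*$,
\begin{align*}
m\big(\Ups(b\rho b^*)z\big)&=m\big(\rho\,b^*\Ups(z)b\big),\\
m\big(\{\Ups(b\rho)+\rho b^*\}\Ups(Z)\big)&=m\big(\rho\{Zb+b^*Z^*\}\big).
\end{align*}
So \eqref{rho} and Lemma \ref{Ito}(b) give $\frac{d}{ds}m(\rho z)=-m(\rho\delta)$. As $m(\rho(\tau)z(\tau))\ge0$, for every $n\ge1$ we obtain
\[
-m(kz(t))\le-\int_t^\tau e^{-n(s-t)}m\big(\rho\,(nz+\delta)\big)\,ds\le\int_t^\tau e^{-n(s-t)}\|\rho\|_{p'}\,\nu(nz+\delta)\,ds .
\]
Put $r_n(s)=\nu\big(nz^++q(s,y+z^+)-q(s,y)\big)$. Then $r_n\le2g_1\|z\|_p$, and $r_n\to0$ a.e.\ by Lemma \ref{tangent}. The properties of $\nu$ and the Lipschitz bound on $q$ give
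\[
\nu(nz+\delta)\le r_n+(n+2g_1)\,\nu(z).
\]
Take the supremum over bounded positive $k$ with $\|k\|_{p'}\le1$, and use \eqref{growth}. For $D(t)=e^{K(t)}\nu(z(t))$ we find
\[
D(t)\le V(t):=\int_t^\tau e^{-n(s-t)}\{(n+2g_1)D+e^Kr_n\}\,ds,\qquad t\in[0,\tau].
\]
Now $V(\tau)=0$, and almost everywhere
\[
-V'=n(D-V)+2g_1D+e^Kr_n\le2g_1D+e^Kr_n .
\]
Thus $D(t)\le\int_t^\tau(2g_1D+e^Kr_n)\,ds$. Letting $n\to\infty$ and applying Gronwall's inequality, we get $D=0$, that is, $y\le y'$. This proves the last assertion, and the case $g'=g$ gives (i).
\end{proof}

Let $L_y(t)$ and $L_Y(t)$ be the smallest values of $g_1(t)$ and $g_2(t)$ for which the inequality in (A2) holds.

\begin{cor}\label{sharp}
Suppose that $g$ satisfies Assumption \ref{Ass} and has the comparison property.
\begin{itemize}
\item[\rm(a)] For almost every $t$, $L_Y(t)^2\le4L_y(t)$. The constant $4$ is optimal for every $p\in(1,2]$.
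\item[\rm(b)] If $g(t,y,0)$ does not depend on $y$, then $g(t,y,Y)=g(t,0,0)$ for almost every $t$ and all $(y,Y)$.
\end{itemize}
\end{cor}

\begin{proof}
By Theorem \ref{main} and Lemma \ref{bound}, $L_Y(t)\le2\|b(t)\|_\infty\le2L_y(t)^{1/2}$. For $\mu>0$ the driver $\mu(Y+Y^*)+\mu^2\Ups(y)$ has the comparison property, with $L_Y=2\mu$ and $L_y=\mu^2$. For (b), apply Lemma \ref{bound} with $L=0$.
\end{proof}

\begin{rem}
The proof of necessity at time $t$ uses only the maps $\cE^g_{t,t+\eps}$ with small $\eps$. Hence the driver $\mu(Y+Y^*)$, $\mu\ne0$, violates comparison within every time interval, however short. For classical real-valued equations the term corresponding to $b^*\Ups(y)b$ is $b^2y$. It imposes no restriction, because every function of one real variable is quasi-monotone.
\end{rem}

\section{Nonlinear Expectations in Fermion Fields}\label{Nonlin}

By Corollary \ref{sharp}(b), no nonzero Lipschitz driver with $g(t,y,0)=0$ defines a monotone $g$-expectation. We now drop the equation and keep only the axioms. The subscript $sa$ denotes the self-adjoint part.

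\begin{defn}\label{defE}
A \emph{filtration-consistent nonlinear expectation} is a family of maps $\cE_t:(\Cl_T)_{sa}\to(\Cl_t)_{sa}$, $t\in[0,T]$, such that
\begin{description}
\item[(E1)] $\xi\le\xi'$ implies $\cE_t(\xi)\le\cE_t(\xi')$;
\item[(E2)] $\cE_t(\xi)=\xi$ for $\xi\in(\Cl_t)_{sa}$;
\item[(E3)] $\cE_s\circ\cE_t=\cE_s$ for $s\le t$.
\end{description}
It is \emph{monotonically continuous} if $\cE_t(\xi_n)\to\cE_t(\xi)$ strongly, for each $t$, whenever $(\xi_n)$ is a bounded increasing or decreasing sequence with strong limit $\xi$.
\end{defn}

Unlike \cite{CHMP}, we assume no domination, translation invariance or zero--one law. Linearity comes from the following general theorem.

\begin{thm}\label{retraction}
Let $\mathscr N\subset\mathscr M$ be von Neumann algebras with the same unit, and suppose that $\mathscr N$ has no nonzero abelian direct summand. Let $\cE:\mathscr M_{sa}\to\mathscr N_{sa}$ be order-preserving and equal to the identity on $\mathscr N_{sa}$. Then $\cE$ is the restriction of a linear conditional expectation of $\mathscr M$ onto $\mathscr N$.
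\end{thm}

\begin{proof}
It suffices to prove additivity. An additive, order-preserving map that fixes the scalars is contractive, hence real-linear. Its complexification is a positive unital projection, so it has norm one, and it is an $\mathscr N$-bimodule map by Tomiyama's theorem \cite{Tom}.

We shall use the following elementary fact. For $\xi\in\mathscr M_{sa}$, a projection $e$ and $\eps>0$, all large $K$ satisfy
\begin{equation}\label{corner}
e\xi e-\eps e-Ke^\perp\le\xi\le e\xi e+\eps e+Ke^\perp .
\end{equation}
In Steps 1 and 2 we assume that $\mathscr N$ contains a unital copy of $M_2(\mathbb C)$. Then $\mathscr N=M_2(\mathbb C)\otimes\mathscr N_0$ and $\mathscr M=M_2(\mathbb C)\otimes\mathscr M_0$. For $v\in\mathbb C^2$ we write $\xi v$ for the resulting column over $\mathscr M_0$, and $\xi[v]=v^*\xi v\in\mathscr M_0$.

\textbf{Step 1.} \emph{A partial translation invariance.} Let $v\ne0$, and suppose that $\xi[v]\in\mathscr N_0$. Let $e$ be the projection onto $\mathbb Cv$. Both bounds in \eqref{corner} then belong to $\mathscr N$, so
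\begin{equation}\label{a}
\cE(\xi)[v]=\xi[v].
\end{equation}
If in addition $\xi'\in\mathscr M_{sa}$ and $\xi'v=\xi v$, then
\begin{equation}\label{b}
\cE(\xi')v=\cE(\xi)v .
\end{equation}
Indeed, $\xi$ and $\xi'$ are both dominated by $\eta=\xi+Ke^\perp$ for large $K$. By \eqref{a}, the positive operators $\cE(\eta)-\cE(\xi)$ and $\cE(\eta)-\cE(\xi')$ have zero compression to $e$. Hence they annihilate $v$.

Fix $x\in(\mathscr M_0)_{sa}$, and put $\sigma_s=\left(\begin{smallmatrix}0&1\\1&s\end{smallmatrix}\right)$ for $s\in\{0,2\}$. Call $v$ null for $\sigma_s$ if $v^*\sigma_sv=0$. If $d\in\mathscr N_{sa}$ and $d[v]=0$ for all such $v$, then $d\in\sigma_s\otimes(\mathscr N_0)_{sa}$. For $\sigma_0$ this follows by testing on $(1,0)$, $(0,1)$ and $(1,i)$, and $\sigma_2$ is congruent to $\sigma_0$. By \eqref{a}, there are therefore maps $\theta_s:\mathscr N_{sa}\to(\mathscr N_0)_{sa}$ with
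\[
\cE(\sigma_s\otimes x+a)=\sigma_s\otimes\theta_s(a)+a,\qquad a\in\mathscr N_{sa}.
\]
The matrices $\sigma_0$ and $\sigma_2$ agree on their common null vector $(1,0)$. So \eqref{b} gives $\theta_0=\theta_2=:\theta$.

If $v\ne0$ is null for $\sigma_0$ or $\sigma_2$ and $w\perp v$, then \eqref{b} also gives
\[
\theta(a+ww^*\otimes c)=\theta(a),\qquad c\in(\mathscr N_0)_{sa}.
\]
Use the null vectors $(1,0),(0,1),(1,i)$ of $\sigma_0$ and the null vector $(1,-1)$ of $\sigma_2$. The four corresponding matrices $ww^*$ span the Hermitian matrices, so $\theta$ is constant. Thus
\begin{equation}\label{transl}
\cE(\sigma\otimes x+a)=\cE(\sigma\otimes x)+a,\qquad x\in(\mathscr M_0)_{sa},\ a\in\mathscr N_{sa},
\end{equation}
for $\sigma=\sigma_0$. By changing the orthonormal basis of $\mathbb C^2$, we obtain \eqref{transl} for every $\sigma=2vv^*-1$ with $v$ a unit vector.

\textbf{Step 2.} \emph{Additivity.} Let $v$ be a unit vector, $e=vv^*$ and $\sigma=2e-1$. For $\xi\in\mathscr M_{sa}$, the element $\xi-\sigma\otimes\xi[v]$ has zero compression to $e$. By \eqref{corner}, $\xi$ lies between the two operators $\sigma\otimes\xi[v]\pm(\eps e+Ke^\perp)$. So \eqref{transl} gives
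\[
\cE(\xi)[v]=\phi_v(\xi[v]),\qquad\text{where }\phi_v(x)=\cE(\sigma\otimes x)[v]\text{ and }\phi_v(0)=0 .
\]
Complete $v$ to an orthonormal basis $v,w$, and put $v_\pm=(v\pm w)/\sqrt2$. In this basis let $\xi$ have self-adjoint diagonal entries $x,x'$ and both off-diagonal entries $\frac12(x+x')$. Then $\xi[v_+]=x+x'$ and $\xi[v_-]=0$. The identity $d[v]+d[w]=d[v_+]+d[v_-]$ for $d=\cE(\xi)$ reads
\[
\phi_v(x)+\phi_w(x')=\phi_{v_+}(x+x').
\]
Setting $x=0$ or $x'=0$ shows that the three maps coincide. Hence $\phi_v$ is additive. Since $v$ was arbitrary, $\cE$ is additive.

\textbf{Step 3.} \emph{The general case.} Let $w\in\mathscr N$ be a nonzero partial isometry with $w^2=0$, and put $r=w^*w+ww^*$. Then $r\mathscr Nr$ contains a unital copy of $M_2(\mathbb C)$. By Step 2, the retractions
\[
\cE^K(\eta)=r\,\cE(\eta+Kr^\perp)\,r,\qquad\eta\in(r\mathscr Mr)_{sa},\quad K\in\mathbb R,
\]
are linear. They increase with $K$ at both $\eta$ and $-\eta$, so they do not depend on $K$. Now \eqref{corner} gives $r\cE(\xi)r=\cE^0(r\xi r)$. Thus $d=\cE(\xi+\xi')-\cE(\xi)-\cE(\xi')$ satisfies $rdr=0$ for every such $r$.

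Suppose that $d\ne0$. Choose a nonzero spectral projection $e$ of $d$ on which $d$ has one sign and is bounded away from zero. As $\mathscr N$ has no abelian summand, $e$ dominates a noncentral projection $f$. The polar decomposition of a nonzero element of $f^\perp\mathscr Nf$ gives $w$ as above with $w^*w\le e$. Then $w^*w\,d\,w^*w\ne0$, a contradiction.
\end{proof}

\begin{thm}\label{unique}
Let $(\cE_t)_{t\in[0,T]}$ be a filtration-consistent nonlinear expectation. For $t>0$, the map $\cE_t$ is linear and agrees with $\E_t$ on the self-adjoint part of the $C^*$-algebra generated by $\{W(s):s\le T\}$. If the family is monotonically continuous, then $\cE_t=\E_t$ on $(\Cl_T)_{sa}$ for all $t\in[0,T]$.
\end{thm}

\begin{proof}
For $t>0$, Theorem \ref{retraction} extends $\cE_t$ to a linear conditional expectation onto $\Cl_t$. Let $\Delta=W(t')-W(t)$ with $t<t'\le T$. By \eqref{incr} and the bimodule property, $c=\cE_t(\Delta)$ anticommutes with all generators of $\Cl_t$. Choosing $\gamma_j$ as in \eqref{commute}, we get
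\[
m(\gamma_I^*c)=m(\gamma_I^*\gamma_jc\gamma_j)=-m(\gamma_I^*c).
\]
So $c=0$. By (E3),
\begin{equation}\label{mart}
\cE_s(a\Delta)=\cE_s(a\,\cE_t(\Delta))=0=\E_s(a\Delta),\qquad0<s\le t,\quad a\in\Cl_t .
\end{equation}
Every element of the $*$-algebra generated by $\Cl_s$ and $\{W(t):t\le T\}$ is the sum of an element of $\Cl_s$ and finitely many elements $a\Delta$ as in \eqref{mart}. This follows from \eqref{incr} by ordering products of increments over a partition of $[s,T]$. Hence $\cE_s=\E_s$ on this algebra and on its norm closure, which proves the first assertion.

Now assume monotone continuity. Since $\Cl_T$ is countably decomposable, $\cE_s$ is normal for $s>0$. The algebra just considered is weak$^*$ dense, so $\cE_s=\E_s$.

It remains to treat $s=0$. Let $\xi\in(\Cl_T)_{sa}$, and choose $t_n\downarrow0$ such that $d_n=\E_{t_n}\xi-m(\xi)$ satisfies $\|d_n\|_2\le2^{-n}$. For $\eps>0$ put $f_n=\bigvee_{j\ge n}\chi_{(\eps,\infty)}(|d_j|)$. Chebyshev's inequality gives $f_n\downarrow0$, and $\pm d_n\le\eps+2\|\xi\|_\infty f_n$. Therefore
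\[
\cE_0(\xi)=\cE_0(\E_{t_n}\xi)\le\cE_0\big(m(\xi)+\eps+2\|\xi\|_\infty f_n\big)\longrightarrow m(\xi)+\eps .
\]
In the same way $\cE_0(\xi)\ge m(\xi)-\eps$. Hence $\cE_0=m=\E_0$.
\end{proof}

\begin{rem}
The following examples show that the hypotheses are needed.

(a) Suppose that $\mathscr N$ has an abelian summand with central projection $z\ne0$. Embed $\mathscr N$ diagonally in $\mathscr N\oplus\mathscr N$. Then $(a,a')\mapsto\max(za,za')+z^\perp a$ is a nonlinear order-preserving retraction. So the condition on $\mathscr N$ in Theorem \ref{retraction} cannot be weakened.

(b) The maps must be defined on all bounded observables. On the positive invertible ones, $\xi\mapsto(\E_t(\xi^{-1}))^{-1}$ satisfies (E1)--(E3) and differs from $\E_t$ for $t<T$.

(c) Continuity cannot be dropped from the last assertion of Theorem \ref{unique}. Let $t_n\uparrow T$. Choose nonzero even projections $e_n$ in the von Neumann algebra generated by the increments of $W$ in $[t_n,t_{n+1}]$, with $\sum_nm(e_n)<1$. For $t<T$ let $\cE_t(\xi)$ be the weak$^*$ limit of $\E_t(e_n\xi e_n)/m(e_n)$ along a fixed free ultrafilter, and let $\cE_T$ be the identity. Since $e_n$ commutes with $\Cl_{t_n}$ and $\E_{t_n}e_n=m(e_n)$, this family satisfies (E1)--(E3). However, $\cE_0(\bigvee_ne_n)=1>m(\bigvee_ne_n)$.
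\end{rem}

\end{document}
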